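# Cube-Root Asymptotics for the Peaks of a Nearest-Neighbor-Type Regression Estimate

Claude

*Autonomous unpublished manuscript*

A kernel regression estimate whose bandwidth is the distance to the $k$th nearest neighbor is asymptotically equivalent, at each point, to an oracle estimate with a deterministic local bandwidth. We ask whether the two fitted surfaces have the same peaks. We assume a smooth kernel, a smooth model in $\mathbb R^d$ with one nondegenerate peak and regular errors, and $k$ of the order $n^{4/(d+4)}$. Heights are measured on the scale of the standard error. For $k^{-2/3}\ll\eta\ll1$, the number of peaks of prominence greater than $\eta$ agrees with the oracle's count with probability tending to one. For $k^{-1}\ll\eta\ll k^{-2/3}$ it is of the order $(k^2\eta^3)^{-d}$, and we find its limit law. The two maximizers differ by the order of $k^{-1/3}$ bandwidths, with a limit of Chernoff type. Both limits involve the derivative of the error process with respect to the bandwidth. Neither effect occurs with a kernel density pilot.

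*Key words and phrases:* multivariate kernel regression, nearest neighbor, local scaling, prominence, cube-root asymptotics, Lévy's Brownian field, weak convergence.

## 1. INTRODUCTION

Suppose that $(X_i,Y_i)$, $1\le i\le n$, are independent copies of $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. The Nadaraya–Watson estimate of $r(x)=E(Y\mid X=x)$ with kernel $w$ and bandwidth $h$ is

$$r_n(x,h)=\sum_i w\Big(\frac{x-X_i}{h}\Big)Y_i\Big/\sum_i w\Big(\frac{x-X_i}{h}\Big).$$

Write $B_n(x)$ for the distance from $x$ to the $k$th nearest $X_i$, and $c_d$ for the volume of the unit ball ($c_0=1$). We compare the nearest-neighbor-type estimate of Mack [15] with its oracle version:

$$\hat r_n(x)=r_n(x,B_n(x)),\qquad r_n^*(x)=r_n(x,b(x)),\qquad b(x)=\Big(\frac{k}{nc_df(x)}\Big)^{1/d}.$$

Mack and Müller [16], following Krieger and Pickands [14] and Abramson [1], proved that the error at a fixed $x$ converges weakly as a process in the bandwidth. Any consistent pilot may therefore replace $f(x)$ in $b(x)$. In particular, $\hat r_n(x)$ and $r_n^*(x)$ are asymptotically equivalent when $k$ is of the order $n^{4/(d+4)}$. A fitted surface, however, is also read for its shape. Do $\hat r_n$ and $r_n^*$ have the same peaks, and if not, how high are the false ones?

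For a continuous function $g$ and $\eta>0$, call a nonempty bounded open set $O$ an *$\eta$-bump* if

$$\max_{\bar O}g>\max_{\partial O}g+\eta .$$

Choose a maximizer in each bump and call it the *top*. Let $N(\eta;g,Q)$ be the largest number of disjoint $\eta$-bumps contained in a cube $Q$. This counts the peaks whose prominence (or persistence) exceeds $\eta$, with the boundary of $Q$ treated as higher ground. It is lower semicontinuous in $g$ for the sup-norm, and

$$N(\eta+2s;g_1,Q)\le N(\eta;g_2,Q)\quad\text{if }\sup_Q|g_1-g_2|\le s. \tag{1}$$

Let $r$ have a single nondegenerate peak $x_0$ in a cube $D$, and put $b=b(x_0)$. For $k$ of the above order, the standard error is of the order $b^2$. We therefore study

$$N_n(\eta)=N(\eta b^2;\hat r_n,D).$$

Let $N_n^*$ be the number of local maxima of $r_n^*$ inside $D$. Under the conditions of Section 2, we prove the following in Section 5.

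* If $k^{-2/3}\ll\eta\ll1$, then $P(N_n(\eta)=N_n^*)\to1$.
* If $k^{-1}\ll\eta\ll k^{-2/3}$, then $(k^2\eta^3)^dN_n(\eta)$ converges in distribution to a positive finite random variable, which we identify.
* The difference between the two maximizers, divided by $bk^{-1/3}$, has a limit of Chernoff type.

We do not derive a limit law for $N_n(\eta)$ when $\eta=O(1/k)$ or $\eta\asymp k^{-2/3}$.

Modes of kernel density estimates with a deterministic bandwidth were counted by Mammen, Marron, and Fisher [17], Konakov and Mammen [13], and Geshkovski, Rigollet, and Sun [9]. Hall, Minnotte, and Zhang [10] examined the effect of the kernel, and Müller [18] studied peak estimation with data-driven bandwidths. Dasgupta and Kpotufe [6] and Jiang [11] bound the error in locating a peak with unweighted nearest neighbor estimates. For a Poisson sample, the critical points of the $k$th neighbor distance itself are counted in expectation by Edelsbrunner and Nikitenko [7] and Reani and Bobrowski [20].

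These works do not give the heights of the peaks that a pilot creates. The usual tool for that purpose is the stability inequality (1); compare Cohen-Steiner, Edelsbrunner, and Harer [5]. Here it excludes false peaks only for $\eta\gg k^{-1/2}$. Cube-root limits for modes go back to Chernoff [3] and Venter [22], and their general theory is due to Kim and Pollard [12]. Prominent extrema of one-dimensional Brownian motion are treated by Neveu and Pitman [19], and with drift by Faggionato [8] and Baryshnikov [2].

The argument runs as follows. Over a distance of $\varepsilon$ bandwidths, $B_n/b$ fluctuates like a Brownian field of size $(\varepsilon/k)^{1/2}$. The derivative of $r_n$ in the bandwidth passes this roughness on to $\hat r_n$. Near a critical point, the oracle surface varies by $\varepsilon^2$, and the two sizes balance at $\varepsilon=k^{-1/3}$. The main difficulty is that the critical points are computed from the same sample as $B_n$. We deal with it by giving the responses a small random linear tilt, which moves the critical points and leaves $B_n$ unchanged.

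## 2. PRELIMINARIES

The following conditions are in force throughout. For the kernel we require:

(W1) $w\ge0$ has compact support, $\int w=1$, and $\int uw(u)\,du=0$;

(W2) the second partial derivatives of $w$ exist and are Lipschitz.

The triweight and tricube kernels qualify. For the model, with $D$ a closed cube, we require:

(A1) $Y=r(X)+\sigma(X)e$, and on a neighborhood of $D$ the functions $f$ and $r$ are $C^2$, $\sigma$ is continuous, and $f,\sigma>0$;

(A2) $r$ has exactly one critical point $x_0$ in $D$; it is interior, it is the only maximizer of $r$ on $D$, and $\nabla^2r(x_0)$ is negative definite;

(A3) $e$ is independent of $X$, has mean zero, variance one, and moments of all orders, and has a density with finite Fisher information for location;

(A4) $k/n^{4/(d+4)}$ tends to a positive finite limit.

Thus $b^2\asymp k^{-1/2}$, and $\nu=\lim\sigma(x_0)/(b^2\sqrt k)$ is positive and finite.

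All our results hold for the local linear estimate as well, which with bandwidth $B_n$ is the linear loess fit of Cleveland and Devlin [4]. To treat both estimates, let $\phi(u)=1$ or $\phi(u)=(1,u^T)^T$. With $u_i=(x-X_i)/h$, set

$$f_n=\frac1{nh^d}\sum_i w(u_i)\phi(u_i)\phi(u_i)^T,\qquad m_n=\frac1{nh^d}\sum_i w(u_i)\phi(u_i)Y_i .$$

Then $r_n(x,h)$ is the first coordinate of $f_n^{-1}m_n$. We take it to be zero if $f_n$ is singular.

Writing $x=x_0+bz$, we extend the error process of [16] to the field

$$R_n(z,t)=b^{-2}\,[\,r_n(x,t\,b(x))-r(x_0)\,].$$

Its limit will be

$$R(z,t)=\tfrac12z^T\nabla^2r(x_0)z+\beta t^2+\nu c_d^{1/2}\,t^{-d}\int w\Big(\frac{z-u}{t}\Big)W(du), \tag{2}$$

where $W$ is white noise and $\beta=\frac12\int u^T\nabla^2r(x_0)u\,w(u)\,du$. Apart from a change of units, $R(0,\cdot)$ is the limit process of [16].

The function $B_n$ is 1-Lipschitz. Bernstein's inequality on a grid therefore gives $\sup_D|B_n(x)/b(x)-1|\to0$ in probability. Let $T_n(z)$ be $B_n(x)/b(x)$ truncated to $[\frac12,2]$. With probability tending to one, the truncation has no effect on $D$. The two rescaled surfaces and their common limit are

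$$\hat S_n(z)=R_n(z,T_n(z)),\qquad S_n(z)=R_n(z,1),\qquad S(z)=R(z,1).$$

Let $\ell_n(z,t)\in\mathbb R^d$ be the estimate $r_n(x,t\,b(x))$ computed with the responses $(X_i-x_0)/b$ in place of $Y_i$. Convergence of functions is understood to be uniform on compact sets, and $\Rightarrow$ denotes weak convergence.

**Lemma 1.** (a) *$R_n\Rightarrow R$ in $C^2$, and $\ell_n(z,t)\to z$ in $C^2$ in probability.*

(b) *Uniformly over $x\in D$ and $b(x)/2\le h\le2b(x)$, we have $r_n(x,h)-r(x)\to0$ in probability. Let $M_n$ be the supremum of $|x-x_0|/b$ over those pairs $(x,h)$ in this range for which $|\nabla_xr_n|\le|\partial_hr_n|$. Then $M_n=O_p(1)$.*

(c) *Almost surely, $S$ has a unique maximizer and finitely many critical points. At each critical point, $\nabla^2S$ is nonsingular and $\partial_tR(z,1)\ne0$.*

*Proof.* Put $\theta=(Ef_n)^{-1}Em_n$, and let $\bar r(x,h)$ be its first coordinate. Since $Ef_n=\int w\phi\phi^Tf(x-hu)\,du$, and similarly for $Em_n$, the function $\theta$ is $C^2$ in $(x,h)$ up to and including $h=0$. By (W1) and Taylor's formula,

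$$\bar r(x,0)=r(x),\qquad \partial_h\bar r(x,0)=0,\qquad \partial_h^2\bar r(x_0,0)=2\beta. \tag{3}$$

Moreover, $r_n-\bar r$ is the first coordinate of

$$f_n^{-1}\,[(m_n-Em_n)-(f_n-Ef_n)\theta]. \tag{4}$$

For $j\in\mathbb Z^d$ with $x_0+bj$ within $O(b)$ of $D$, let

$$G_{nj}(z,t)=\sqrt k\,(m_n-Em_n,\ f_n-Ef_n)(x_0+bj+bz,\ bt),$$

where $(z,t)$ ranges over a fixed compact box with $t>0$. Consider a (weak) derivative of $G_{nj}$ of order at most three. It is a centered sum of independent terms of size $O(k^{-1/2}(1+|Y_i|))$, each nonzero with probability $O(k/n)$. By Rosenthal's inequality all its moments are bounded. The Sobolev embedding then bounds all moments of the $C^{2,1/2}$ norm $\|G_{nj}\|$, uniformly in $n$ and $j$.

There are $O(b^{-d})$ indices, so $\max_j\|G_{nj}\|\le k^{1/4}$ with probability tending to one. On this event $f_n^{-1}$ is bounded in $C^2$ in the coordinates $(z,t)$, and (4) has $C^2$ norm at most $Ck^{-1/2}\|G_{nj}\|$. This gives the uniform consistency in (b).

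For $j=0$ the Hölder bound gives tightness in $C^2$. Lyapunov's theorem applied to (4) identifies the random term of (2), and (3) gives the other two terms. The substitution $t\mapsto tb(x)/b$ tends to the identity in $C^2$, so $R_n\Rightarrow R$. The same moment bounds apply to the responses $(X_i-x_0)/b$. They give $\ell_n\to\int(z-tu)w(u)\,du=z$, proving (a).

By (3) and (A2), $|\partial_h\bar r|\le Cb$ and $|\nabla_x\bar r|\ge c|x-x_0|-Cb$. In the cube of side $b$ centered at $x_0+bj$, the gradient of (4) in $(x,h)$ is at most $Cb\|G_{nj}\|$. For large $|j|$, the inequality in (b) can thus hold in this cube only if $\|G_{nj}\|\ge c|j|$. This has probability $O(|j|^{-d-1})$. Summing over $j$ proves (b).

The random part of $S$ is stationary, and its $C^2$ norm on a unit cube has all moments. By Borel–Cantelli, it and its gradient are $o(|z|)$. Hence $S\to-\infty$ and the critical points form a bounded set, so it suffices to prove (c) on each ball.

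On compact sets the law of $R$ is equivalent to that of

$$R+a\cdot z+a_0\Big(|z|^2+t^2\int|u|^2w\Big).$$

This is the Cameron–Martin theorem, with $W$ shifted by a multiple of $a\cdot u+a_0|u|^2$ on a large ball. By Fubini's theorem, we need only check (c) for a fixed $C^2$ function and almost every $(a,a_0)$.

Nondegeneracy, and hence finiteness, follows from Sard's theorem. The maximum is convex in $a$, and the maximizer is unique wherever that convex function is differentiable. Finally, the $(a,a_0)$ for which the full gradient vanishes at some $(z,1)$ form a $C^1$ image of $\mathbb R^d$. This is a null set in $\mathbb R^{d+1}$. ∎

If $h(\cdot)$ is 1-Lipschitz and $|\nabla_xr_n|>|\partial_hr_n|$ at $(x,h(x))$, then $r_n(\cdot,h(\cdot))$ increases in the direction $\nabla_xr_n$. Thus, with probability tending to one, all interior local maxima of $\hat r_n$ and $r_n^*$ lie within $M_nb$ of $x_0$. By (A2) and uniform consistency, this includes their maximizers over $D$. We denote measurable choices of these by $\hat x_n$ and $x_n^*$.

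## 3. WEAK CONVERGENCE OF THE INCREMENTS OF $T_n(\cdot)$

Let $Z$ be Lévy's Brownian field on $\mathbb R^d$, that is, the continuous centered Gaussian field with $Z(0)=0$ and $E(Z(y)-Z(y'))^2=|y-y'|$. In this section $\varepsilon\to0$ and $k\varepsilon\to\infty$, and $K$ is a fixed closed cube. Put

$$Z_{n,z}(y)=(k/\varepsilon)^{1/2}\,[T_n(z+\varepsilon y)-T_n(z)],\qquad \kappa^2=\frac{2c_{d-1}}{d^2c_d}.$$

**Lemma 2.** (a) *For every $q\ge1$ and $z,z'\in K$,*

$$E|T_n(z)-1|^q\le C_qk^{-q/2},\qquad E|T_n(z')-T_n(z)|^q\le C_q(|z'-z|/k)^{q/2}.$$

(b) *$Z_{n,z_n}\Rightarrow\kappa Z$ for every nonrandom sequence $z_n\in K$.*

*Proof.* Let $\mathcal A(z,t)$ be the closed ball with center $x=x_0+bz$ and radius $tb(x)$. Write its probability as $(k/n)\mu_n(z,t)$. Then $\mu_n$ is $t^d$ times the mean of $f(\cdot)/f(x)$ over the ball, so

$$\mu_n(z,t)=t^d+O(k^{-1/2})\quad\text{in }C^1. \tag{5}$$

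Bernstein's inequality gives $P(|T_n(z)-1|>sk^{-1/2})\le Ce^{-cs}$, and the first bound follows.

Now condition on $T_n(z)=t\in(\frac12,2)$. One observation lies on the boundary of $\mathcal A=\mathcal A(z,t)$. The others form independent samples of sizes $k-1$ and $n-k$ from $f$ restricted to $\mathcal A$ and to its complement. The number of observations in $\mathcal A'=\mathcal A(z',t')$ is therefore $k+\Delta+O(1)$. Here $\Delta$ is the difference of the independent binomial counts in $\mathcal A'\setminus\mathcal A$ and $\mathcal A\setminus\mathcal A'$.

Put $\delta=|z'-z|$ and $\omega=|t-1|+k^{-1/2}$. Both $(k-1)/P(\mathcal A)$ and $(n-k)/(1-P(\mathcal A))$ equal $n(1+O(\omega))$. By (5), the conditional moments satisfy

$$E\Delta=k(t'^d-t^d)+O\big(\omega k(\delta+|t'-t|)\big),\qquad \operatorname{var}\Delta\le Ck(\delta+|t'-t|). \tag{6}$$

For $t'\in[\frac12,2)$, we have $T_n(z')\le t'$ exactly when $\mathcal A'$ contains at least $k$ observations.

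If $\delta\le1/k$, the second bound in (a) holds because $T_n$ has a bounded Lipschitz constant. Otherwise take $t'=t\pm s(\delta/k)^{1/2}$ with $s$ large. Because of the truncation, only $t'\in[\frac12,2]$, and hence only $s\le2k$, need be considered.

For a small constant $c'$, the inequality $\omega\le c'\min(1,sk^{-1/2})$ fails with probability at most $Ce^{-c\sqrt s}$. When it holds, (6) gives

$$\pm E\Delta\ge cs(k\delta)^{1/2},\qquad \operatorname{var}\Delta\le Csk\delta .$$

Bernstein's inequality now yields $P(|T_n(z')-T_n(z)|>s(\delta/k)^{1/2})\le Ce^{-c\sqrt s}$. This proves (a).

For (b), tightness follows from (a) and Kolmogorov's criterion. Take finitely many balls

$$\mathcal A_i=\mathcal A\big(z_n+\varepsilon y_i,\ t+s_i(\varepsilon/k)^{1/2}\big),\qquad t=1+O(k^{-1/2}),$$

with corresponding differences $\Delta_i$. By (6), $E\Delta_i/(k\varepsilon)^{1/2}\to s_id$. The radii of these balls differ by $o(b\varepsilon)$, so

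$$\frac{nP(\mathcal A_i\triangle\mathcal A_j)}{k\varepsilon}\to\frac1{c_d}\int_{|u|=1}|u\cdot(y_i-y_j)|\,du=d^2\kappa^2|y_i-y_j|.$$

The variance of $\Delta_i-\Delta_j$ equals $nP(\mathcal A_i\triangle\mathcal A_j)+o(k\varepsilon)$. The summands are bounded and $k\varepsilon\to\infty$. Hence the $\Delta_i/(k\varepsilon)^{1/2}$ converge jointly in distribution to $(s_i-\kappa Z(y_i))d$. It follows that

$$P(Z_{n,z_n}(y_i)\le s_i\text{ for all }i)\to P(\kappa Z(y_i)\le s_i\text{ for all }i)$$

at continuity points of the limit. ∎

The next lemma replaces the expectation by an average over locations within a single sample.

**Lemma 3.** *Let $\rho$ be bounded with $\rho/\varepsilon\to\infty$, and let $I$ be a cube. Given the sample, let $\pi_{n,z}$ be the law of $(v,Z_{n,z+\rho v})$ when $v$ is uniform on $I$. Let $\pi$ be the law of $(v,\kappa Z)$ with $v$ and $Z$ independent. Then the Prokhorov distance between $\pi_{n,z}$ and $\pi$ tends to zero in probability, uniformly in nonrandom $z\in K$.*

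*Proof.* It suffices to show that $\int_{I'}\psi(Z_{n,z+\rho v})\,dv\to0$ in $L^1$, for each box $I'\subset I$ and each bounded continuous $\psi$ with $E\psi(\kappa Z)=0$. Put

$$\psi_L(\xi)=L^{-d}\int_{[0,L]^d}\psi\big(\xi(u+\cdot)-\xi(u)\big)\,du .$$

Replacing $\psi$ by $\psi_L$ changes the integral over $I'$ by $O(L\varepsilon/\rho)$. By Lemma 2(b), the upper limit of its $L^1$ norm is therefore at most $|I'|\,E|\psi_L(\kappa Z)|$.

The increments of $Z$ are stationary and Gaussian, and their covariances vanish at infinity. Hence they are ergodic, and $E|\psi_L(\kappa Z)|\to0$ as $L\to\infty$. ∎

We now pass from fixed locations to the critical points of $S_n$.

**Proposition 1.** (a) *Let $U_n(z)\ge0$ be a jointly measurable function of $z$ and $X_1,\dots,X_n$. Suppose that $U_n(z_n)=o_p(1)$ for every nonrandom sequence $z_n\in K$. Then the supremum of $U_n$ over the critical points of $S_n$ in $K$ is $o_p(1)$. The same holds with $O_p(1)$ in both places.*

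(b) *With $z_n^*=(x_n^*-x_0)/b$, we have $(R_n,Z_{n,z_n^*})\Rightarrow(R,\kappa Z)$, where $R$ and $Z$ are independent.*

*Proof.* For $a\in\mathbb R^d$, add $b\,a\cdot(X_i-x_0)$ to each $Y_i$ with $|X_i-x_0|\le Cb$. If $C$ is large enough, this changes $R_n$ into $R_n+a\cdot\ell_n$ on $K\times[\frac12,2]$.

By (A3), shifting the error by $s$ changes its law by $O(s^2)$ in squared Hellinger distance. For the whole sample the squared distance is thus $O(kb^4|a|^2)=O(|a|^2)$. Draw $a$ independently of the sample, from a continuous density $\varrho$ supported in $|a|\le\gamma$. The laws of the tilted and original samples then differ by $O(\gamma)$ in total variation.

Let $J_n(z)$ be the Jacobian matrix of $\ell_n(\cdot,1)$. By Lemma 1(a) it is invertible on $K$ with probability tending to one. A point $z$ is then critical for the tilted surface exactly when

$$a=\Psi_n(z):=-(J_n(z)^T)^{-1}\nabla S_n(z).$$

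Also $\Psi_n+\nabla S_n\to0$ in $C^1$ in probability.

Let $E_n\subset K$ depend only on the $X_i$ and have volume $|E_n|=o_p(1)$. Given the sample, the tilted surface has a critical point in $E_n$ with probability at most

$$\sup\varrho\cdot\sup_K|\det\Psi_n'|\cdot|E_n|=o_p(1).$$

Since $\gamma$ is arbitrary, $S_n$ has no critical point in $E_n$ with probability tending to one. To obtain (a), take $E_n=\{z:U_n(z)>s\}$ and use Fubini's theorem. Here $s>0$ is fixed in the first case, and $s=s_n\to\infty$ is arbitrary in the second.

For (b), we may replace $z_n^*$ by the maximizer over $K$, because $z_n^*=O_p(1)$ and $K$ can be taken large. Let $\psi$ be as in Lemma 3, and let $\chi$ be a bounded Lipschitz function on $C^2(K\times[\frac12,2])$. If $z_n^*(a)$ is the tilted maximizer over $K$, then

$$E\,\chi(R_n)\psi(Z_{n,z_n^*})=E\Big[\chi(R_n)\int\psi(Z_{n,z_n^*(a)})\varrho(a)\,da\Big]+O(\gamma)+o(1). \tag{7}$$

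By Lemma 3 with $\rho=1$, the bounded function $z\mapsto\psi(Z_{n,z})$ tends weakly to zero in $L^2(K)$, in probability. By Skorokhod's representation, we may suppose that this convergence and those of Lemma 1(a) hold almost surely.

Take $K$ large and then $\gamma$ small. By Lemma 1(c), with probability close to one there is a closed ball $V\subset K$ with two properties: $\nabla^2S$ is negative definite on $V$, and for $|a|\le\gamma$ all maximizers of $S+a\cdot z$ over $K$ lie in the interior of $V$. On this event, for large $n$, $z_n^*(a)$ is the only solution of $\Psi_n(z)=a$ in $V$. The inner integral in (7) then equals

$$\int_V\psi(Z_{n,z})\,\varrho(\Psi_n(z))\,|\det\Psi_n'(z)|\,dz .$$

The last two factors converge uniformly, so this integral tends to zero. The inner integral in (7) is always bounded by $\sup|\psi|$. Hence the left side of (7) tends to zero, which proves (b). ∎

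## 4. THE PEAKS OF THE FIELD $Z(\cdot)$

We first need a deterministic bound. Let $0<\gamma<u\le1$, and let $O$ be a $u$-bump of $g$ with top $y_0$. Its *core* is the connected component of

$$\{y\in O:\ g(y)>g(y_0)-u+\gamma/2\}$$

that contains $y_0$. On the boundary of the core, $g=g(y_0)-u+\gamma/2$. The core is therefore a $(u-\gamma)$-bump.

**Lemma 4.** *Suppose that $H\ge1$, $p\in\mathbb R^d$, and*

$$|g(y')-g(y)-p\cdot(y'-y)|\le H|y'-y|^{1/4},\qquad y,y'\in[-1,2]^d. \tag{8}$$

*Then in any family of disjoint $u$-bumps:*

(a) *at most $C\gamma^{-4d}(H+|p|)^{4d}$ cores meet $[0,1]^d$;*

(b) *if $u=1$, at most $CH^{20d+8}(1+|p|)^{-d-2}$ tops lie in $[0,1]^d$.*

*Proof.* At a point $y\in[0,1]^d$ of the core of $O$, we have $g(y)>\max_{\partial O}g+\gamma/2$. By (8), $O$ contains the ball about $y$ of radius $[\gamma/(2H+2|p|)]^4$. Such balls for different bumps are disjoint and lie in $[-1,2]^d$. This proves (a).

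Next let $|p|>H^4$ and $y\in[0,1]^d$. For $0\le s\le1$,

$$g(y+sp/|p|)-g(y)\ge|p|s-Hs^{1/4}.$$

The right side exceeds $-1$ throughout and is positive at $s=1$. If $y$ were the top of a 1-bump, this segment could not meet its boundary. It would then end at a higher point of the same bump, which is impossible. So tops occur only if $|p|\le H^4$, and (b) follows from (a) with $\gamma=\frac12$. ∎

**Proposition 2.** *For $p\in\mathbb R^d$, $\alpha\ne0$, and $u>0$, the limit*

$$\lambda(p;\alpha,u)=\lim_{L\to\infty}L^{-d}\,EN\big(u;\ \alpha Z(y)+p\cdot y,\ [0,L]^d\big)$$

*exists and equals the supremum over $L$. There is a constant $0<\Lambda_d<\infty$ such that*

$$\int\lambda(p;\alpha,u)\,dp=\Lambda_d\,\alpha^{4d}u^{-3d}. \tag{9}$$

*Moreover, $\Lambda_1=\pi^2/6$.*

*Proof.* The count is superadditive over cubes with disjoint interiors, and its law is invariant under translation of the cube. Hence the limit exists and equals the supremum. Put $\lambda(p)=\lambda(p;1,1)$. Brownian scaling gives

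$$\lambda(p;\alpha,u)=(\alpha/u)^{2d}\lambda(up/\alpha^2),$$

so (9) holds with $\Lambda_d=\int\lambda(p)\,dp$.

The Hölder-$\frac14$ seminorm of $Z$ on a cube has all moments. Lemma 4(b) therefore gives $\lambda(p)\le C(1+|p|)^{-d-2}$. The support of $Z$ on a cube contains every smooth function vanishing at the origin, so $\lambda(p)>0$.

Now let $d=1$. Wait until the path has risen by $u$ from its running minimum, and then until it has fallen by $u$ from its subsequent maximum. Call this a $u$-cycle, and repeat. Each $(1+\gamma)$-cycle contains a 1-bump, and $m$ disjoint 1-bumps force $m$ completed 1-cycles.

For Brownian motion with drift $p$, the mean time to fall by $u$ from the running maximum is $(e^{2pu}-1-2pu)/(2p^2)$; see Taylor [21]. The mean time to rise is the same with $-p$ in place of $p$. A cycle thus has mean length $2p^{-2}\sinh^2(pu)$. The renewal theorem, followed by $\gamma\to0$, gives

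$$\lambda(p)=\frac{p^2}{2\sinh^2p},$$

whose integral over $\mathbb R$ is $\pi^2/6$. ∎

## 5. THE PEAKS OF THE ESTIMATE $\hat r_n(\cdot)$

Let $z_1,\dots,z_m$ be all the critical points of $S$, with $z_1$ the maximizer. Put

$$A_j=\nabla^2S(z_j),\qquad \tau_j=\partial_tR(z_j,1).$$

For a sequence $\eta\le k^{-2/3}$ with $k\eta\to\infty$, we use the scales

$$\varepsilon=k\eta^2,\qquad \rho=(k\eta)^{-1}. \tag{10}$$

Then $(\varepsilon/k)^{1/2}=\varepsilon\rho=\eta$ and $\varepsilon/\rho=k^2\eta^3\le1$. Also $\rho\to0$ and $k\varepsilon\to\infty$, so Section 3 applies.

Let $H_z$ be one plus the Hölder-$\frac14$ seminorm of $Z_{n,z}$ on $[-1,2]^d$. Define

$$V_n(z)=\int_{z+\rho v\in K}\frac{H_{z+\rho v}^{20d+8}}{(1+|v|)^{d+1}}\,dv,\qquad \Gamma_n(z)=\sup_{z+\varepsilon y\in K}\frac{|Z_{n,z}(y)|}{1+|y|}.$$

By Lemma 2(a) and Kolmogorov's criterion, both have bounded means. For $\Gamma_n$, note that the expected supremum of $|Z_{n,z}|$ over the admissible $|y|\le2^i$ is $O(2^{i/2})$. Likewise $\sup_K|T_n-1|=O_p(k^{-1/2})$. Proposition 1(a) carries the bounds on $V_n$ and $\Gamma_n$, and the conclusion of Lemma 3, over to the critical points of $S_n$.

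It suffices to prove our limit statements along a further subsequence of any given subsequence. We apply Prokhorov's theorem and Skorokhod's representation to the countably many tight quantities obtained from cubes $K$ and $I$ with integer vertices. We may then assume that the following hold almost surely.

(i) $R_n\to R$ in $C^2$, and for large $n$ the truncation in $T_n$ has no effect on $D$. There is a cube $K=[-M,M]^d$ such that $\frac12K$ contains all the $z_j$ and, for large $n$, all rescaled interior local maxima of both estimates.

(ii) For large $n$, the critical points of $S_n$ in $K$ are $z_{n1},\dots,z_{nm}$, with $z_{nj}\to z_j$. On $K$, $|\nabla S_n(z)|\asymp\min_j|z-z_{nj}|$.

(iii) $\sqrt k\sup_K|T_n-1|$, $V_n(z_{nj})$, and $\Gamma_n(z_{nj})$ are bounded.

(iv) If $\varepsilon/\rho\to0$, then $\pi_{n,z_{nj}}\to\pi$ for each $I=[-U,U]^d$ with $U$ an integer.

Statement (ii) follows from (i) and Lemma 1(c). From now on, constants may depend on the realization but not on $n$.

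Changing first $z$ and then $t$ in $R_n$, we obtain for $z,z'\in K$

$$\begin{aligned}\hat S_n(z')-\hat S_n(z)={}&S_n(z')-S_n(z)+O(k^{-1/2}|z'-z|)\\&+\big[\partial_tR_n(z',1)+O(k^{-1/2})\big]\,[T_n(z')-T_n(z)].\end{aligned} \tag{11}$$

Put $g_z(y)=[\hat S_n(z+\varepsilon y)-\hat S_n(z)]/\eta$. The $\eta$-bumps of $\hat S_n$ correspond to the 1-bumps of $g_z$. All bumps of $\hat S_n$ below are contained in $(D-x_0)/b$.

**Lemma 5.** *Let $U\ge2\sqrt d$ and let $n$ be large. In any family of disjoint $\eta$-bumps of $\hat S_n$, at most $C(\rho/\varepsilon)^d/U$ tops are farther than $U\rho$ from all the $z_{nj}$.*

*Proof.* We have $\varepsilon^2/\eta=\varepsilon/\rho\le1$ and $k^{-1/2}\varepsilon/\eta=k^{1/2}\eta\to0$. By (11), whenever $z+\varepsilon[-1,2]^d\subset K$,

$$g_z\text{ satisfies (8) with } p=\nabla S_n(z)/\rho\text{ and }H=CH_z. \tag{12}$$

By (ii), $|p|\asymp\min_j|z-z_{nj}|/\rho$. Lemma 4(b) now bounds the number of tops in $z+\varepsilon[0,1]^d$.

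Integrate this bound over those $z$ that are farther than $U\rho/2$ from all the $z_{nj}$. Each top in question lies in $\frac12K$ and is counted on a set of volume $\varepsilon^d$. Their number is therefore at most $C(\rho/\varepsilon)^dU^{-1}\sum_jV_n(z_{nj})$. ∎

We come to the main result.

**Theorem 1.** *Assume* (W1), (W2), *and* (A1)–(A4), *and let $\eta=\eta_n$ be nonrandom.*

(a) *If $k\eta\to\infty$ and $k^{2/3}\eta\to0$, then*

$$(k^2\eta^3)^d\,N_n(\eta)\ \Rightarrow\ \Lambda_d\sum_{j=1}^m\frac{(\kappa\tau_j)^{4d}}{|\det A_j|}. \tag{13}$$

*The limit is almost surely positive and finite.*

(b) *If $\eta\to0$ and $k^{2/3}\eta\to\infty$, then $P(N_n(\eta)=N_n^*)\to1$, and $N_n^*$ converges in distribution to the number of local maxima of $S$.*

*Remark.* For $d=1$ we have $\kappa=1$, and (13) reads

$$k^2\eta^3N_n(\eta)\Rightarrow\frac{\pi^2}{6}\sum_{z:\ \partial_zR(z,1)=0}\frac{\partial_tR(z,1)^4}{|\partial_z^2R(z,1)|}.$$

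In any dimension, let $\Pi_n=\sup\{\eta:N_n(\eta)>N_n^*\}$, with $\sup\emptyset=0$. This is the prominence of the most prominent surplus peak. Since the sequences in (a) and (b) are arbitrary, $k^{2/3}\Pi_n$ is bounded away from zero and infinity in probability. In the units of $Y$, this prominence is of the exact order $k^{-7/6}$.

*Proof.* (a) Fix $0<\gamma<\frac14$ and large integers $U$ and $L$. Put $I=[-U,U]^d$ and $Q=[0,L]^d$, and define

$$F_{nj}(u)=L^{-d}\int_IN(u;g_{z_{nj}+\rho v},Q)\,dv,$$

$$F_j(u)=L^{-d}\int_IE_ZN\big(u;\ \kappa\tau_jZ(y)+(A_jv)\cdot y,\ Q\big)\,dv .$$

Here $E_Z$ integrates over $Z$ with $R$ held fixed.

Lay down a grid of cubes of side $L\varepsilon$, and keep those whose lowest corner lies in some $z_{nj}+\rho I$. Bumps in different cubes are disjoint. Averaging over the position of the grid gives

$$(\varepsilon/\rho)^dN_n(\eta)\ge\sum_jF_{nj}(1). \tag{14}$$

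For the opposite bound, take any family of disjoint $\eta$-bumps. By Lemma 5, all but $C(\rho/\varepsilon)^d/U$ of their tops lie in the cubes we have kept. Consider a bump whose top lies in such a cube, with corner $z$, and regard it as a 1-bump of $g_z$. Its core is connected. Hence the core either lies in $Q$, where it is a $(1-\gamma)$-bump, or meets $\partial Q$.

The boundary $\partial Q$ is covered by at most $2dL^{d-1}$ unit cubes $i+[0,1]^d$. By (12) and Lemma 4(a), at most $C_\gamma(H_{z+\varepsilon i}+U)^{4d}$ cores meet any one of them. Averaging over the grid again, and using the bound on $V_n(z_{nj})$, we get for large $n$

$$(\varepsilon/\rho)^dN_n(\eta)\le\sum_jF_{nj}(1-\gamma)+\frac{C_{U,\gamma}}L+\frac CU. \tag{15}$$

Since $\varepsilon/\rho\to0$, formula (11) shows that for $z=z_{nj}+\rho v$, uniformly over $v\in I$ and $y\in Q$,

$$g_z(y)=(A_jv)\cdot y+(\tau_j+o(1))Z_{n,z}(y)+o(1).$$

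Let $v$ be uniform on $I$. By (iv), $g_z$ converges in law in $C(Q)$ to $(A_jv)\cdot y+\kappa\tau_jZ(y)$. Lower semicontinuity then gives

$$\liminf_nF_{nj}(1)\ge F_j(1).$$

By Lemma 4(a) and (iii), the variables $N(1-\gamma;g_z,Q)$ have bounded second moments with respect to $v$. They are thus uniformly integrable, and (1) gives

$$\limsup_nF_{nj}(1-\gamma)\le F_j(1-2\gamma).$$

By Proposition 2,

$$F_j(1-2\gamma)\le(1-2\gamma)^{-3d}\,\frac{\Lambda_d(\kappa\tau_j)^{4d}}{|\det A_j|},\qquad \lim_{U\to\infty}\lim_{L\to\infty}F_j(1)=\frac{\Lambda_d(\kappa\tau_j)^{4d}}{|\det A_j|}.$$

In (14) and (15), let $n\to\infty$, then $L\to\infty$, then $U\to\infty$, and finally $\gamma\to0$. This proves (13). The limit is positive and finite by Lemma 1(c).

(b) By (i) and (ii), $N_n^*$ eventually equals the number of local maxima of $S$. Since $\hat S_n\to S$ uniformly on $K$ and $\eta\to0$, small disjoint balls about these maxima are eventually $\eta$-bumps of $\hat S_n$. Hence $N_n(\eta)\ge N_n^*$.

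For the reverse inequality, use the scales (10) that belong to the height $k^{-2/3}$, namely $\varepsilon=\rho=k^{-1/3}$. For large $n$, every $\eta$-bump is a $k^{-2/3}$-bump. If $U$ is large, the bound in Lemma 5 is less than one. So every top lies within $U\varepsilon$ of some $z_{nj}$. By (11) and the bound on $\Gamma_n(z_{nj})$,

$$\hat S_n(z)-\hat S_n(z_{nj})=S_n(z)-S_n(z_{nj})+O(\varepsilon^2+\varepsilon|z-z_{nj}|),\qquad z\in K. \tag{16}$$

On the ball of radius $U\varepsilon$ about $z_{nj}$, the oscillation of $\hat S_n$ is thus $O(\varepsilon^2)=o(\eta)$. An $\eta$-bump with its top in this ball must contain the whole ball. Each $j$ therefore accounts for at most one bump of a disjoint family.

Suppose that $z_j$ is not a local maximum of $S$. Then $A_j$ has a unit eigenvector $u$ with a positive eigenvalue. By (16), for some fixed $s_0>0$ and all $0\le s\le s_0$,

$$\hat S_n(z_{nj}+su)-\hat S_n(z_{nj})\ge cs^2-C\varepsilon^2 .$$

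An $\eta$-bump with its top near $z_{nj}$ would contain this whole segment. But the end of the segment is higher than the top. Hence only local maxima of $S$ contribute, and $N_n(\eta)\le N_n^*$. ∎

The same expansion locates the highest peak.

**Theorem 2.** *Under* (W1), (W2), *and* (A1)–(A4),

$$\frac{k^{1/3}(\hat x_n-x_n^*)}{b}\ \Rightarrow\ \operatorname*{arg\,max}_{y\in\mathbb R^d}\Big\{\tfrac12y^TA_1y+\kappa\tau_1Z(y)\Big\},$$

*where $Z$ is independent of $R$.*

*Remark.* For $d=1$ the limit is $|2\tau_1/A_1|^{2/3}$ times an independent variable with Chernoff's distribution, that of $\arg\max\{Z(y)-y^2\}$. In any dimension $(x_n^*-x_0)/b\Rightarrow z_1$, so $\hat x_n$ is still equivalent to the oracle's maximizer to first order.

*Proof.* Take $\varepsilon=k^{-1/3}$. By Proposition 1(b), we may add $Z_{n,z_n^*}\to\kappa Z$ to (i)–(iii). We may also assume that both maximizers are eventually interior to $D$. Since $S$ has a unique maximizer, $z_n^*=z_{n1}$ for large $n$, and $\hat z_n=(\hat x_n-x_0)/b\to z_1$.

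Put $\delta=|\hat z_n-z_{n1}|$. By (16), $0\le-c\delta^2+C(\varepsilon^2+\varepsilon\delta)$, so $\delta=O(\varepsilon)$. By (11), uniformly for bounded $y$,

$$\varepsilon^{-2}[\hat S_n(z_{n1}+\varepsilon y)-\hat S_n(z_{n1})]\to\tfrac12y^TA_1y+\kappa\tau_1Z(y).$$

Every limit point of $(\hat z_n-z_{n1})/\varepsilon$ therefore maximizes the right side. Given $R$, this is a continuous Gaussian process whose increments between distinct points have positive variance. Almost surely, such a process attains its supremum at no more than one point (Kim and Pollard [12, Lemma 2.6]). ∎

Finally, both effects are caused by the choice of pilot. Let $\tilde f_n$ be the kernel density estimate with kernel $w$ and bandwidth $(k/n)^{1/d}$. Let $\tilde b(x)$ be $b(x)$ with $\tilde f_n$ in place of $f$.

**Proposition 3.** *Under* (W1), (W2), *and* (A1)–(A4), *the surface $r_n(x,\tilde b(x))$ has exactly $N_n^*$ local maxima inside $D$ with probability tending to one. Its maximizer differs from $x_n^*$ by $O_p(bk^{-1/2})$.*

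*Proof.* The bounds in the proof of Lemma 1 show that $\tilde b/b(\cdot)\to1$ and $\nabla\tilde b\to0$ uniformly on $D$, in probability. By Lemma 1(b), all interior local maxima and the maximizer lie within $O_p(b)$ of $x_0$.

The same bounds and (A1) give $\tilde b(x)/b(x)=1+O_p(k^{-1/2})$ in $C^2(K)$, as a function of $z$. Hence $R_n(z,\tilde b(x)/b(x))-S_n(z)$ is $o_p(1)$ in $C^2(K)$ and $O_p(k^{-1/2})$ in $C^1(K)$. Both assertions now follow from Lemma 1(c) and the inverse function theorem. ∎
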